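# The Exact Error Floor and Round Complexity of Step-Ahead Partial Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Step-ahead partial error feedback (SA-PEF) lets a federated client spend a fraction $\alpha$ of its compression residual on shifting the start of local training. The nonconvex guarantee with which it was introduced applies only to compressors with $\delta<2.02$, whereas Top-1% has $\delta=100$. We analyze the same algorithm for every $\delta$, every $\alpha$ and every participation rate $p$. Let
$$\kappa=\frac{\alpha^2(\delta-1)}{1-(1-\alpha)^2(1-1/\delta)}.$$
Under $(\beta,\nu)$-gradient dissimilarity, with noise variance $\sigma^2$ and $T$ local steps, the worst-case error floor can be made finite if and only if $\kappa(\beta^2-1)<1$. Its infimum over stepsizes is then exactly
$$\frac{\kappa\nu^2+\alpha^2(\delta-1)\sigma^2/T}{1-\kappa(\beta^2-1)}.$$
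For $\beta=1$ and $\delta\ge10$, we also give matching bounds on the round complexity under the best constant tuning. Step-ahead is faster than classical error feedback by a factor of order $1/p$ when the target error is well above $\delta(\nu^2+\sigma^2/T)$. Well below that level it gains at most a constant factor. The analysis also removes the $\sqrt{1/p}$ slowdown from the leading term of the known partial-participation rate of error feedback.

## 1 Introduction

In federated learning (FL), $K\ge2$ clients cooperate through a server to minimize
$$f(w)=\frac1K\sum_{k=1}^Kf_k(w),\qquad w\in\mathbb R^d,$$
where the local objectives may be nonconvex and may differ from one another. To save bandwidth, only some clients take part in a round. Each of them runs several steps of SGD and compresses its update. Error feedback (EF) compensates for a biased compressor by adding the untransmitted residual to the next message.

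Redie, Arablouei and Werner (2026) proposed SA-PEF, which uses a fraction $\alpha$ of the residual to shift the local starting point and feeds back the rest. They bound the average squared gradient norm by an optimization term plus a floor, and they recommend $\alpha>0.84$.

Their hypotheses force $\delta<2.02$, and $\delta<1.006$ for the recommended $\alpha$ (Appendix A.6). This leaves three questions open. When does SA-PEF work under strong compression? How large is its floor? When is it faster than EF?

**Our approach.** We sum the compression inequality over all rounds before relaxing it. We then split it orthogonally into a client mean and deviations from that mean. Completing a square in the deviations gives the exact floor. The equality case tells us how to build a problem on which the algorithm stalls.

**Contributions.**

- *Threshold and floor.* Theorem 4.1 gives a finite-time bound with local steps and client sampling. Theorem 4.2 shows that its threshold and floor are exact, including constants.
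- *Partial participation.* Theorem 4.3 shows that small $\alpha$ gives the leading term of uncompressed training. It also shows that $\alpha$ near one gives a bound independent of $p$.
- *Round complexity.* Theorem 4.4 shows that, for $\beta=1$ and $\delta\ge10$, no constant tuning improves these rates. It includes a tight complexity bound for classical federated EF.

## 2 Related work

**Error feedback and compressed optimization.** EF goes back to Seide et al. (2014). We use the virtual-iterate technique of Stich et al. (2018) and Karimireddy et al. (2019). For heterogeneous data, Stich (2020) proved the case $\alpha=0$, $T=1$, $p=1$ of our rate (5). Berg Thomsen et al. (2026) give tight strongly convex rates for EF when the clients share a minimizer, and exhibit two-cycles otherwise. One of our lower bounds also uses a sustained oscillation, with an amplitude that captures the dependence on $\delta$ and $p$.

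**Persistent bias.** Compression without EF can diverge (Beznosikov et al., 2023), and SGD with a biased oracle has a floor (Ajalloeian and Stich, 2020). Wu et al. (2018) used a decaying residual with stochastic quantization. Allouah et al. (2023) found a threshold and a floor of a similar algebraic shape to ours in Byzantine-robust learning.

**Compression with local updates.** Li and Li (2023) analyze Fed-EF, the case $\alpha=0$, under an additional contraction assumption on the averaged message. With $m$ active clients, their rate is slower than uncompressed training by $\sqrt{K/m}$. We need no such assumption, and we confine the cost of stale residuals to lower-order terms. EF21 (Richtárik et al., 2021) and SCAFCOM (Huang et al., 2024) avoid dissimilarity assumptions by tracking gradients at the clients and the server. They are different algorithms, and our lower bounds do not apply to them.

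**Step-ahead error feedback.** The preview step is due to Xu et al. (2021). Its partial, federated form is due to Redie et al. (2026), the closest earlier work. Our comparisons refer to their arXiv version of January 2026; we have not checked the text of the later journal version.

## 3 The algorithm

**Algorithm overview.** Start from $w_0$ with residuals $e_0^{(k)}=0$. In round $r$ the server draws a uniform set $\mathcal M_r$ of $m=pK$ clients, independently of the past and of the local randomness. Each selected client performs steps 1–3. The other clients keep their residuals.

1. *Preview.* Set $w_{r,0}^{(k)}=w_r-\alpha_re_r^{(k)}$.
2. *Local SGD.* For $0\le t<T$, set $w_{r,t+1}^{(k)}=w_{r,t}^{(k)}-\eta_0\big(\nabla f_k(w_{r,t}^{(k)})+\xi_{r,t}^{(k)}\big)$.
3. *Partial feedback.* Form $U_r^{(k)}=(1-\alpha_r)e_r^{(k)}+w_{r,0}^{(k)}-w_{r,T}^{(k)}$. Send $\mathcal C(U_r^{(k)})$ and store $e_{r+1}^{(k)}=U_r^{(k)}-\mathcal C(U_r^{(k)})$.
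4. *Aggregation.* The server sets $w_{r+1}=w_r-\frac\eta m\sum_{k\in\mathcal M_r}\mathcal C(U_r^{(k)})$.

We take $\alpha_r\equiv\alpha\in[0,1]$, except in Theorem 4.3(a).

**Relation to EF.** At $\alpha=0$ this is Fed-EF. For $\alpha>0$, the part $\alpha e_r^{(k)}$ leaves the memory without being added to the message. This reduces staleness but introduces bias. The next section quantifies both effects.

## 4 Convergence Analysis

We keep the assumptions of Redie et al. (2026).

**Definition 1 (Compression operator).** For $\delta\ge1$, a possibly random map $\mathcal C$ is $\delta$-contractive if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-1/\delta)\|x\|^2$ for all $x$. Its randomness is fresh in each round and may be shared among clients.

**Assumption 1 (Smoothness).** Every $\nabla f_k$ is $L$-Lipschitz, and $f(w_0)-\inf f\le\Delta<\infty$.

**Assumption 2 (Stochastic gradients).** Given the past, $\xi_{r,t}^{(k)}$ has mean zero and second moment at most $\sigma^2$. Given the history $\mathcal F_r$ before round $r$, these noises are independent over $(k,t)$.

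**Assumption 3 (Gradient dissimilarity).** For some $\beta\ge1$ and $\nu\ge0$, every $x$ satisfies $\frac1K\sum_k\|\nabla f_k(x)\|^2\le\beta^2\|\nabla f(x)\|^2+\nu^2$.

We bound $G_R=\frac1R\sum_{r<R}\mathbb E\|\nabla f(w_r)\|^2$. The symbols $\lesssim$ and $\asymp$ hide universal constants only. Put
$$a=1-\alpha,\quad \omega=\delta-1,\quad q^2=\frac\omega\delta,\quad \chi=\delta-a\omega,\quad \psi=\delta-a^2\omega,\quad \kappa=\frac{\alpha^2\omega\delta}{\psi}.$$
Direct calculation gives
$$1\le\chi=1+\alpha\omega\le\psi\le\delta,\qquad \alpha^2\omega\le\kappa,\qquad 1+\kappa=\chi^2/\psi\le\chi. \tag{1}$$
The stepsizes, sampling and noise enter through
$$h=\eta_0T,\quad s=Lh,\quad \gamma=\eta h,\quad \ell=\frac{L\gamma}{p\chi},\quad \pi_m=\frac{K-m}{m(K-1)},\quad \sigma_T^2=\frac{\sigma^2}T.$$
Finally, define $\Lambda=\kappa(\beta^2-1)$ and, when $\Lambda<1$,
$$\Phi=\frac{\kappa\nu^2+\alpha^2\omega\sigma_T^2}{1-\Lambda}.$$
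Assumptions 1–3 and Definition 1 hold throughout. All proofs are in Appendix A.

**Theorem 4.1 (Stationarity bound with the exact floor).** Suppose $\Lambda<1$, and let
$$C_\nu=\chi L\gamma\pi_m+\frac{\omega\delta}{\chi}\ell^2+\chi s^2,\qquad C_\sigma=\frac{\chi L\gamma}m+\omega\ell^2+\chi s^2.$$
If $L\gamma+\omega\ell\le\frac15$ and $44\beta\sqrt{C_\nu}\le1-\sqrt\Lambda$, then for every $R\ge1$,
$$\sqrt{G_R}\le\sqrt\Phi+\frac2{1-\sqrt\Lambda}\left[\sqrt{\frac{5\chi\Delta}{2\eta\eta_0TR}}+22\sqrt{C_\nu(\beta^2\Phi+\nu^2)+C_\sigma\sigma_T^2}\right]. \tag{2}$$

Both conditions hold for small enough $\eta_0$, and $C_\nu,C_\sigma\to0$ as $\eta_0\to0$. In particular, when $\beta=1$ the theorem covers every $\alpha$ and every $\delta$.

**Theorem 4.2 (Matching lower bound).** Fix $\alpha\in(0,1]$, $\delta>1$ and any $\eta,\eta_0,T,m$. Let $\zeta>0$ satisfy
$$(1-\Lambda)\zeta^2\le\kappa\nu^2+\alpha^2\omega\sigma_T^2. \tag{3}$$
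There is a deterministic $\delta$-contractive compressor for which the following hold.

- **(a)** If $m=K$ or $\beta=1$, there is an instance on which $\|\nabla f(w_r)\|=\zeta$ almost surely for all $r$.
- **(b)** For arbitrary $m$ and $\beta$, there are instances indexed by $R$ with $\Delta=o(R)$ and $\liminf_RG_R\ge\zeta^2$.

Moreover, if $m=K$ is even and $\delta=d/k$, the conclusion of (a) holds for Top-$k$ itself, without noise, whenever $\zeta^2<\alpha^2\omega\big((\beta^2-1)\zeta^2+\nu^2\big)$.

**Discussion.** Consider guarantees of the form $G_R\le A\Delta/R+\Phi'$, with $A$ and $\Phi'$ independent of $\Delta$ and $R$. If $\Lambda<1$, Theorem 4.1 provides one for every $\Phi'>\Phi$, and Theorem 4.2 excludes every $\Phi'<\Phi$. If $\Lambda\ge1$, every $\zeta$ satisfies (3), so no finite $\Phi'$ is possible, even when $\nu=\sigma=0$.

The Top-$k$ example replaces $\kappa$ by $\alpha^2\omega\ge\alpha(2-\alpha)\kappa$. At $\alpha=0.85$ these coefficients differ by less than 2.3%.

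The hypotheses of Redie et al. imply $\Lambda<1/60$ and $\delta<2.02$, whereas Theorem 4.1 needs only $\Lambda<1$ and small stepsizes. Theorem 4.2 also corrects their displayed bound, whose floor vanishes as $\eta_0\to0$. Appendix A.6 gives the details.

For the rates, let
$$V=\pi_m\nu^2+\sigma_T^2/m,\qquad W=\omega(\delta\nu^2+\sigma_T^2).$$

**Theorem 4.3 (Rates under partial participation).** There is a universal $c_0>0$ with the following properties.

**(a)** Let $\alpha_r\in[0,\bar\alpha]$ be any deterministic schedule. If $L\gamma(1+\beta^2\pi_m)+\beta\sqrt{\omega\delta}\,(\bar\alpha+L\gamma/p)+\beta s\le c_0$, then
$$G_R\lesssim\frac\Delta{\gamma R}+L\gamma V+\Big(\bar\alpha+\frac{L\gamma}p\Big)^2W+s^2(\nu^2+\sigma_T^2). \tag{4}$$
For every $\beta,\delta,p$, suitable stepsizes and any schedule with $\bar\alpha\le L\gamma/p$ therefore give
$$G_R\lesssim\sqrt{\frac{L\Delta V}R}+\Big(\frac{L\Delta\sqrt W}{pR}\Big)^{2/3}+\frac{L\Delta}R\Big(1+\beta^2\pi_m+\frac{\beta\sqrt{\omega\delta}}p\Big). \tag{5}$$

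**(b)** If $(1-\alpha)^2\omega\le\frac18$, $L\gamma\le\frac12$ and $\delta(\beta^2-1+\beta^2s^2)\le c_0$, then for every $p$,
$$G_R\lesssim\delta\Big(\frac\Delta{\gamma R}+\nu^2+\sigma_T^2\Big). \tag{6}$$

**Comparison to EF under partial participation.** Part (a) includes Fed-EF. The leading term of (5) is that of uncompressed SGD with $m$ sampled clients and $T$ samples per client. It contains neither $\delta$ nor the factor $\sqrt{K/m}$ of Li and Li (2023).

**How much step-ahead can help.** Fix the problem parameters, $m$ and $T$. Let $\mathcal R(\varepsilon)$ be the least $R_0$ for which some constant tuning $(\alpha,\eta,\eta_0)$ with $s\le1/8$ guarantees $G_R\le\varepsilon$ for all $R\ge R_0$. The guarantee must hold for every admissible instance and compressor, in any dimension. The range $s\le1/8$ is the one used by Redie et al. Define $\mathcal R_{\rm EF}(\varepsilon)$ in the same way with $\alpha=0$.

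**Theorem 4.4 (Round complexity).** Let $\beta=1$, $\delta\ge10$ and $0<\varepsilon\le L\Delta/3$. Put
$$\varepsilon_\star=\delta(\nu^2+\sigma_T^2),\qquad Q(\varepsilon)=L\Delta\Big(\frac V{\varepsilon^2}+\frac{\sqrt W}{p\,\varepsilon^{3/2}}+\frac\delta{p\,\varepsilon}\Big).$$
Then $\mathcal R_{\rm EF}(\varepsilon)\asymp Q(\varepsilon)$. Moreover, for a universal $C_0\ge1$,
$$\mathcal R(\varepsilon)\asymp\begin{cases}\delta L\Delta/\varepsilon\ \asymp\ p\,\mathcal R_{\rm EF}(\varepsilon),&\varepsilon\ge C_0\,\varepsilon_\star,\\[2pt] Q(\varepsilon),&\varepsilon\le\varepsilon_\star/1000.\end{cases}$$

*Practical takeaway.* For a coarse target, $\alpha$ near one removes the whole worst-case cost of infrequent participation. For a fine target, $\alpha$ must be small, and $\alpha=0$ is already optimal up to a constant.

## 5 Conclusion

We determined the exact threshold and floor of SA-PEF, and identified when its best constant tuning outperforms EF. These are worst-case results about this algorithm, and we report no experiments. Theorem 4.4 leaves open $\beta>1$, $\delta<10$, and a constant-factor window of targets around $\varepsilon_\star$. Lower bounds for time-varying tunings also remain open.

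## A Proofs of the Convergence Results

**Normalized variables.** We may imagine that all clients perform steps 1–3, and that $\mathcal M_r$ then selects which results are used. Suppressing the indices $(r,k)$, put
$$z=\frac eh,\qquad v=\frac{w_{r,0}-w_{r,T}}h,\qquad u=az+v,\qquad \tilde u=\frac{\mathcal C(hu)}h,\qquad \hat z=u-\tilde u.$$
A selected client replaces $z$ by $\hat z$. Also put
$$\mu=\mathbb E[v\mid\mathcal F_r],\qquad b=\mu-\nabla f_k(w_r),\qquad y=\mu-\alpha z.$$
All these variables have finite second moments, by induction on $r$.

For arrays indexed by $r<R$ and $k\le K$, we use the inner product
$$\langle X,Y\rangle=\frac1{RK}\sum_{r,k}\mathbb E\langle X_r^{(k)},Y_r^{(k)}\rangle.$$
In A.1–A.3, norms of arrays refer to this product. Write $\bar X$ for the client mean, viewed as an array constant in $k$, and $X^\perp=X-\bar X$. This decomposition is orthogonal. Set
$$N^2=\beta^2G_R+\nu^2,\qquad N_\perp^2=(\beta^2-1)G_R+\nu^2,\qquad M^2=N^2+\sigma_T^2.$$
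Assumption 3 gives
$$\sqrt{G_R}\le\|\bar\mu\|+\|b\|,\qquad \|\mu\|\le N+\|b\|,\qquad \|\mu^\perp\|\le N_\perp+\|b\|. \tag{7}$$
Since $\tilde u+\hat z=u$, the virtual iterate $x_r=w_r-\frac\gamma p\bar z_r$ satisfies
$$x_{r+1}=x_r-\frac\gamma m\sum_{k\in\mathcal M_r}\big(v_r^{(k)}-\alpha z_r^{(k)}\big). \tag{8}$$

### A.1 Proof of Theorem 4.1

We use the lemmas of A.2, with $\varsigma=\sigma_T/(1-s)$. The hypotheses imply $s\le1/8$. Lemmas 1 and 2 and (7) give
$$(1-2s)\|b\|\le s\big(2N+\tfrac{15}7\sigma_T\big),\qquad\text{so}\qquad \|b\|\le b_0:=4sM. \tag{9}$$
Also $\varsigma\le\sigma_T+b_0$. Define $X_1,X_2,X_3\ge0$ by
$$X_1^2=\chi L\gamma\Big(\pi_mN^2+\frac{\sigma_T^2}m\Big),\qquad X_2^2=\omega\ell^2\Big(\frac\delta\chi N^2+\sigma_T^2\Big),\qquad X_3^2=\chi s^2M^2.$$
Their squares sum to $C_\nu N^2+C_\sigma\sigma_T^2$.

We take square roots in Lemma 4. By (1), (7), (11) and the triangle inequality,
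$$\begin{aligned}
\sqrt{\kappa\|\mu^\perp\|^2+\alpha^2\omega\varsigma^2}&\le\sqrt{\kappa N_\perp^2+\alpha^2\omega\sigma_T^2}+\sqrt{2\chi}\,b_0,\\
\sqrt{\tfrac53\chi L\gamma(\pi_m\|\mu^\perp\|^2+\varsigma^2/m)}&\le1.3X_1+\sqrt{2\chi/3}\,b_0,\\
\sqrt{25\chi/8}\,(\|b\|+\ell\|z\|)&\le4X_2+1.77\big(\sqrt\chi+3\sqrt{C_\nu}\big)b_0.
\end{aligned}$$
We have $\sqrt{C_\nu}\le1/44$ and $\sqrt\chi\,b_0=4X_3$. Hence the multiples of $b_0$, including the one from the first inequality in (7), total at most $21X_3$.

Next, $\kappa N_\perp^2+\alpha^2\omega\sigma_T^2=\Lambda G_R+(1-\Lambda)\Phi$ and $1.3^2+4^2+21^2<22^2$. By Cauchy–Schwarz, $t=\sqrt{G_R}$ satisfies $t\le\Psi(t)$, where
$$\Psi(t)=\sqrt{\Lambda t^2+(1-\Lambda)\Phi}+\sqrt{\frac{5\chi\Delta}{2\gamma R}}+22\sqrt{C_\nu(\beta^2t^2+\nu^2)+C_\sigma\sigma_T^2}.$$
This function has Lipschitz constant at most $\sqrt\Lambda+22\beta\sqrt{C_\nu}\le(1+\sqrt\Lambda)/2$. If $t>\sqrt\Phi$, it follows that
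$$\tfrac12(1-\sqrt\Lambda)(t-\sqrt\Phi)\le\Psi(\sqrt\Phi)-\sqrt\Phi,$$
which is (2). If $t\le\sqrt\Phi$, (2) is immediate. ∎

### A.2 Lemmas

**Lemma 1 (Local steps).** Suppose $s\le1/8$ and $\alpha_r\le\bar\alpha$. Given $\mathcal F_r$, the vectors $v_r^{(k)}$ are independent and have variance at most $\varsigma^2$. Moreover,
$$(1-s)\|b\|\le s(\bar\alpha\|z\|+N+\sigma_T).$$

*Proof.* Independence follows from Assumption 2. Fix $(r,k)$, and let $|\cdot|_2$ denote the $L^2$ norm conditional on $\mathcal F_r$. Every partial sum of $\eta_0\xi_{r,t}$ has norm at most $\eta_0\sqrt T\sigma=h\sigma_T$.

Let $w_t^\circ$ be the noiseless local trajectory from the same start. By smoothness, $D_1=\max_{t\le T}|w_{r,t}-w_t^\circ|_2$ satisfies $D_1\le h\sigma_T+sD_1$. So $v$ is within $D_1/h\le\varsigma$ of an $\mathcal F_r$-measurable vector, which bounds its variance.

Likewise, $D_2=\max_{t\le T}|w_{r,t}-w_r|_2$ satisfies
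$$D_2\le h\big(\bar\alpha\|z_r^{(k)}\|+\|\nabla f_k(w_r)\|+\sigma_T\big)+sD_2.$$
Since $\|b_r^{(k)}\|\le LD_2$, taking array norms finishes the proof. ∎

**Lemma 2 (Residual energy).** We have $\|z\|\le\|\hat z\|\le q\|u\|$, and
$$\|\mu\|^2+\psi\|y\|^2\le2\chi\langle\mu,y\rangle+\alpha^2\omega\varsigma^2, \tag{10}$$
$$\alpha\|z\|\le\|\mu\|+\varsigma,\qquad \sqrt\chi\,\|z\|\le\sqrt\omega\big(2\sqrt{\delta/\chi}\,\|\mu\|+\varsigma\big). \tag{11}$$

*Proof.* Independence of the sampling gives
$$\mathbb E\|z_{r+1}^{(k)}\|^2-\mathbb E\|z_r^{(k)}\|^2=p\big(\mathbb E\|\hat z_r^{(k)}\|^2-\mathbb E\|z_r^{(k)}\|^2\big).$$
Summing and using $z_0=0$ yields $\|z\|\le\|\hat z\|$. Definition 1 gives $\|\hat z\|\le q\|u\|$. Therefore
$$\delta\|z\|^2\le\omega\|az+\mu\|^2+\omega\varsigma^2. \tag{12}$$
Multiply by $\alpha^2$, and substitute $\alpha z=\mu-y$ and $\alpha(az+\mu)=\mu-ay$. Then (10) follows from the identity
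$$\delta\|\mu-y\|^2-\omega\|\mu-ay\|^2=\|\mu\|^2-2\chi\langle\mu,y\rangle+\psi\|y\|^2.$$

Inequality (12) also gives $\|z\|\le a\|z\|+\|\mu\|+\varsigma$, which is the first part of (11). Completing the square in (12) gives
$$\psi\Big\|z-\frac{a\omega}\psi\mu\Big\|^2\le\frac{\omega\delta}\psi\|\mu\|^2+\omega\varsigma^2.$$
The second part follows because $a\omega\le\sqrt{\omega\delta}$ and $\psi\ge\chi$. ∎

We measure descent with an envelope of $f$. Moreau envelopes serve as potentials in Davis and Drusvyatskiy (2019). Here the envelope cancels the part of the mean residual that follows the gradient.

**Lemma 3 (Envelope).** Let $0\le\tau L\le1/5$ and $L'=5L/4$. There is an $L'$-smooth function $F$ with $F(w_0)-\inf F\le5\Delta/4$ and
$$\nabla F(w-\tau\nabla f(w))=\nabla f(w)\quad\text{for all }w.$$

*Proof.* For $\tau=0$, take $F=f$. Otherwise let $F(x)=\max_w\{f(w)-\|w-x\|^2/(2\tau)\}$. The maximand is strongly concave. Its maximizer $J(x)$ is the unique solution of $J-\tau\nabla f(J)=x$, so $J$ is $(1-\tau L)^{-1}$-Lipschitz.

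Using $J(x)$ as a candidate at $x'$ gives
$$F(x')\ge F(x)+\langle\nabla f(J(x)),x'-x\rangle-\|x'-x\|^2/(2\tau).$$
Together with the same inequality for $x$ and $x'$ exchanged, this shows $\nabla F=\nabla f\circ J$. The smoothness bound and the gradient identity follow.

Finally, smoothness gives $f\le F\le f+\frac{\tau\|\nabla f\|^2}{2(1-\tau L)}$ and $\|\nabla f(w_0)\|^2\le2L\Delta$. These give the bound on the gap. ∎

**Lemma 4 (Descent).** If $L\gamma+\omega\ell\le1/5$, then
$$\|\bar\mu\|^2\le\kappa\|\mu^\perp\|^2+\alpha^2\omega\varsigma^2+\frac{5\chi\Delta}{2\gamma R}+\frac53\chi L\gamma\Big(\pi_m\|\mu^\perp\|^2+\frac{\varsigma^2}m\Big)+\frac{25}8\chi\big(\|b\|+\ell\|z\|\big)^2.$$

*Proof.* Apply Lemma 3 with $\tau=\omega\ell/L$. The increment (8) has conditional mean $-\gamma\bar y_r$. Its second moment is given by the variance formula for sampling without replacement, plus the independent local noise. Telescoping the smoothness inequality for $F$ therefore yields
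$$2\langle\nabla F(x),\bar y\rangle\le\frac{5\Delta}{2\gamma R}+L'\gamma\Big(\|\bar y\|^2+\pi_m\|y^\perp\|^2+\frac{\varsigma^2}m\Big). \tag{13}$$
Since $\chi=1+\alpha\omega$,
$$x_r-\big(w_r-\tau\nabla f(w_r)\big)=\tau(\bar y_r-\bar b_r)-\frac\gamma{p\chi}\bar z_r.$$
Write $X=\|b\|+\ell\|z\|$. Lemma 3 and $L'\tau\le1/4$ give
$$\|\bar\mu-\nabla F(x)\|\le L'\tau\|\bar y\|+\tfrac54X. \tag{14}$$

Split (10) into means and deviations, and bound $\langle\bar\mu,\bar y\rangle$ by (13) and (14). Move all terms containing $y$ to the right. Because $L'(\gamma+2\tau)\le1/2$ and $\psi\ge\chi$, those containing $\bar y$ total at most
$$\tfrac52\chi X\|\bar y\|-\tfrac12\chi\|\bar y\|^2\le\tfrac{25}8\chi X^2.$$
By (1) and $L'\gamma\pi_m\le1/4$, those containing $y^\perp$ total at most
$$2\chi\|\mu^\perp\|\|y^\perp\|-\psi(1-L'\gamma\pi_m)\|y^\perp\|^2\le\frac{(1+\kappa)\|\mu^\perp\|^2}{1-L'\gamma\pi_m}\le\big(1+\kappa+\tfrac53\chi L\gamma\pi_m\big)\|\mu^\perp\|^2.$$
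Subtracting $\|\mu^\perp\|^2$ from both sides proves the lemma. ∎

### A.3 Partial participation: proof of Theorem 4.3

**Part (a).** The only properties of $v$ used in Lemmas 2 and 4 are its conditional independence and its variance bound. We may therefore apply them with $\alpha=0$ and with $v-\alpha_rz$ in place of $v$. Then $\chi=\psi=1$, $\kappa=0$ and $\ell=L\gamma/p$, and $b$ is replaced by $b'=b-\alpha_rz$.

Let $X=\|b'\|+\ell\|z\|$. Lemma 1, (7) and (11) give
$$X\le\tfrac87(\bar\alpha+\ell)\|z\|+2sM,\qquad \|z\|\le2\sqrt{\omega\delta}\,(N+X)+\tfrac87\sqrt\omega\,\sigma_T.$$
For small $c_0$, the multiple of $X$ on the right can be absorbed. Thus
$$X^2\lesssim(\bar\alpha+\ell)^2\omega(\delta N^2+\sigma_T^2)+s^2M^2.$$
Lemma 4 applies because $\omega\le\sqrt{\omega\delta}$. With (7), it gives
$$G_R\lesssim\frac\Delta{\gamma R}+L\gamma\Big(\pi_mN^2+\frac{\sigma_T^2}m\Big)+X^2.$$
Substitute $N^2=\beta^2G_R+\nu^2$. The coefficient of $G_R$ on the right is $O(c_0)$, and absorbing it proves (4).

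For (5), take
$$\gamma=\min\left\{\frac{c_0}{4L(1+\beta^2\pi_m+\beta\sqrt{\omega\delta}/p)},\ \sqrt{\frac\Delta{LVR}},\ \Big(\frac{p^2\Delta}{L^2WR}\Big)^{1/3}\right\},$$
omitting entries with zero denominator. Choose $\eta_0$ so that $\beta s\le c_0/2$ and $s^2(\nu^2+\sigma_T^2)\le L\Delta/R$. Then set $\eta=\gamma/h$.

**Part (b).** Here we use no virtual iterate. Let $n=v-\nabla f(w)$, so that $\nabla f(w)=u-az-n$. Definition 1 gives $2\langle u,\tilde u\rangle\ge\|u\|^2/\delta+\|\tilde u\|^2$. Using $\|z\|\le q\|u\|$ and $4a^2q^2\le1/(2\delta)$, we obtain
$$2\langle\nabla f(w),\tilde u\rangle\ge\frac{\|u\|^2}\delta+\frac{\|\tilde u\|^2}2-2\|az+n\|^2\ge\frac{\|u\|^2}{2\delta}+\frac{\|\tilde u\|^2}2-4\|n\|^2.$$
Smoothness of $f$ and Jensen's inequality bound the left side by $2\Delta/(\gamma R)+L\gamma\|\tilde u\|^2$. Hence $\|u\|^2\le4\delta\Delta/(\gamma R)+8\delta\|n\|^2$.

Since $\sqrt{G_R}\le2\|u\|+\|n\|$, it follows that
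$$G_R\lesssim\frac{\delta\Delta}{\gamma R}+\delta\|n\|^2.$$
By (9), $\|n\|\le N_\perp+4sM+\varsigma$. Therefore $\|n\|^2\lesssim(\beta^2-1+\beta^2s^2)G_R+\nu^2+\sigma_T^2$, and absorbing $G_R$ proves (6). ∎

### A.4 Proof of Theorem 4.2

We specify a compressor by a map $u\mapsto\hat z$ with $\|\hat z\|\le q\|u\|$. Norms are now Euclidean.

**A linear model.** Write $w=(w^{[1]},w^{[2]},w^{[3]})\in\mathbb R\times\mathbb R^2\times\mathbb R^T$, and start at zero. Choose unit vectors $\theta_1,\dots,\theta_K\in\mathbb R^2$ with sum zero. Put $H^2=(\beta^2-1)\zeta^2+\nu^2$, and suppose for now that
$$\nabla f_k\equiv(\zeta,H\theta_k,0).$$
At local step $t$, the noise is $\sigma$ times an independent fair sign times basis vector $t+1$ of block 3.

Let $\rho=a^2q^2=1-\psi/\delta$ and $D(u)=(1-\rho)\|u^{[2]}\|^2+\|u^{[3]}\|^2$. Any rule of the form
$$\hat z=(\upsilon,\ aq^2u^{[2]},\ 0),\qquad \upsilon^2\le q^2\big(|u^{[1]}|^2+D(u)\big), \tag{15}$$
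satisfies $\|\hat z\|\le q\|u\|$, because $a^2q^4=q^2\rho$. Under such a rule, at the $n$-th participation of client $k$,
$$u^{[2]}=\frac{1-\rho^n}{1-\rho}H\theta_k,\qquad D(u)=(1-\rho^n)^2\frac{\delta H^2}\psi+\sigma_T^2. \tag{16}$$

Choose $\upsilon=u^{[1]}$ when $|u^{[1]}|^2\le\omega D(u)$, and $\upsilon=0$ otherwise. This obeys (15).

We claim that the first case always occurs. If it has occurred so far, then $u^{[1]}=\zeta(1-a^n)/\alpha$. Condition (3) is equivalent to
$$\zeta^2/\alpha^2\le\omega(\delta H^2/\psi+\sigma_T^2).$$
Since $1-a^n\le1-\rho^n\le1$, the claim follows from (16) by induction. Thus block 1 is never transmitted, and $w_r^{[1]}=0$ for all $r$. If $m=K$, the messages in block 2 cancel, so $w_r^{[2]}=0$ as well.

We also have $\alpha|z^{[1]}|\le\zeta$ and $\alpha\|z^{[2]}\|\le H$. Local iterates therefore differ from $w_r$ by at most $2h\zeta$ in block 1 and $2hH$ in block 2.

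**Making the objective bounded below.** For $\varrho\ge0$, let $\phi_\varrho$ have derivative
$$\phi_\varrho'(t)=\min\{\zeta,\ \zeta+L(t+\varrho)\}.$$
It is $L$-smooth, has slope $\zeta$ on $[-\varrho,\infty)$, and satisfies $\phi_\varrho(0)-\min\phi_\varrho=\zeta\varrho+\zeta^2/(2L)$.

If $\beta=1$, take $f_k=\phi_{2h\zeta}(w^{[1]})+\nu\langle\theta_k,w^{[2]}\rangle$. The assumptions hold, and the run coincides with the linear model for every $m$. The gap is
$$2h\zeta^2+\zeta^2/(2L). \tag{17}$$

For general $\beta$, we cut off the heterogeneity. Let $Z:\mathbb R^3\to\mathbb R^3$ be smooth and $1$-Lipschitz, equal to the identity on the unit ball, and zero outside radius 5. Such a map is obtained by convolving $x\mapsto\min\{\|x\|,(4-\|x\|)_+\}\,x/\|x\|$ with an even mollifier supported in the unit ball. Take
$$f_k(w)=\phi_{5\varrho}(w^{[1]})+H\varrho\,\big\langle(0,\theta_k),\,Z\big((w^{[1]},w^{[2]})/\varrho\big)\big\rangle.$$
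Then $f=\phi_{5\varrho}(w^{[1]})$. The second term has gradient norm at most $H$ and is supported where $\|\nabla f\|=\zeta$, so Assumption 3 holds. Its Hessian is $O(H/\varrho)$ and is supported where $\phi_{5\varrho}$ is affine, so Assumption 1 holds for large $\varrho$.

The run agrees with the linear model while blocks 1–2 of all local iterates stay within radius $\varrho$. For $m=K$ and large $\varrho$, they always do. This proves (a).

For (b), equation (16) shows that in the linear model the $n$-th message of client $k$ in block 2 is $(A+O(\rho^n))\theta_k$, for a constant $A$. Hence $w_r^{[2]}$ is a sum of $r$ independent, bounded, centered vectors plus a term bounded uniformly in $r$. Take $\varrho=R^{2/3}$. By Kolmogorov's maximal inequality, the first $R$ rounds agree with the linear model with probability tending to one. Thus $G_R\ge(1-o(1))\zeta^2$, while the gap is $O(R^{2/3})$.

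**Top-$k$.** Let the compressor keep $k_0=d/\delta$ coordinates. Let block 1 be spanned by the normalized indicator of the last $d-k_0$ coordinates, and block 2 by that of the first $k_0$. Use the same objectives, with balanced signs $\theta_k=\pm1$, the two-dimensional version of $Z$, and no noise.

Inductively, the first $k_0$ entries of $u$ have magnitude $H/\sqrt{k_0}$. The others have magnitude at most $\zeta/(\alpha\sqrt{d-k_0})$, which is smaller because $\zeta^2<\alpha^2\omega H^2$. Only the first $k_0$ entries are sent, and they cancel at the server. ∎

### A.5 Proof of Theorem 4.4

**Upper bounds.** In (4), take $\alpha=0$, take $s$ small, and let $L\gamma$ be a small universal multiple of $\min\{p/\delta,\ \varepsilon/V,\ p\sqrt{\varepsilon/W}\}$. This gives $\mathcal R\le\mathcal R_{\rm EF}\lesssim Q$.

If $\varepsilon\ge C_0\varepsilon_\star$, use (6) with $\alpha=1$, $L\gamma=1/2$ and $s$ small. This gives $\mathcal R\lesssim\delta L\Delta/\varepsilon$. In this regime $V\le\varepsilon$ and $W\le\delta\varepsilon$, so $Q\asymp\delta L\Delta/(p\varepsilon)$.

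**Lower bounds.** Fix a tuning with $s\le1/8$ that guarantees $G_R\le\varepsilon$ for all $R\ge R_0$. We test it on five instances.

We will use the following formula. On a noiseless quadratic $\frac\lambda2\|w\|^2$ with $0<\lambda\le L$, the local steps give
$$u=(1-\alpha')z+\lambda'w,\qquad \lambda'=\frac{1-(1-\eta_0\lambda)^T}h\in[\tfrac78\lambda,\lambda],\qquad \alpha'=\alpha(1+h\lambda')\le\tfrac98\alpha. \tag{18}$$
Write $a'=1-\alpha'$ and $\Gamma=\gamma\lambda'/p$.

**Step 1: slow descent.** Take $f_k=\phi_\varrho$, $w_0=0$ and no noise, with $\zeta^2=2\varepsilon$ and $\varrho$ chosen to make the gap $\Delta$. Use $\hat z=qu$.

While all gradients equal $\zeta$, we have $0\le\alpha z\le\zeta$ and
$$0\le\tilde u\le\zeta\frac{1-q}{1-aq}\le\frac\zeta\chi.$$
The last inequality uses $q/(1-q)\ge\omega$. So all gradients in round $r$ equal $\zeta$ if $r\gamma\zeta/\chi+2h\zeta\le\varrho$.

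Now $\zeta\varrho-2h\zeta^2\ge\Delta-3\zeta^2/(4L)\ge\Delta/2$. The squared gradient is therefore $2\varepsilon$ for all $r\le\chi\Delta/(4\gamma\varepsilon)$, and
$$R_0>\frac{\chi\Delta}{4\gamma\varepsilon}=\frac{L\Delta}{4p\ell\varepsilon}. \tag{19}$$

**Step 2: sampling variance.** Use no compression, $f_k=\frac L2\|w\|^2+\nu\langle\theta_k,w\rangle$ on $\mathbb R^2$, and independent noise of variance $\sigma^2$. With $\lambda=L$,
$$v=\lambda'w+\frac{\lambda'}L\nu\theta_k+\frac1T\sum_t(1-\eta_0L)^{T-1-t}\xi_{r,t}.$$
Consequently,
$$\mathbb E\|w_{r+1}\|^2=(1-\gamma\lambda')^2\,\mathbb E\|w_r\|^2+\gamma^2V',\qquad V'\ge\tfrac{49}{64}V.$$
From $w_0\ne0$, boundedness of $G_R$ requires $\gamma\lambda'\le2$. The recursion also gives $\liminf_r\mathbb E\|w_r\|^2\ge\gamma V'/(2L)$. Hence
$$L\gamma\le16/7,\qquad L\gamma V\le3\varepsilon. \tag{20}$$

**Step 3: the floor.** If $\Phi>\varepsilon$, apply Theorem 4.2(a) with $\zeta^2=\min\{\Phi,2\varepsilon\}$. The gap (17) is at most $\Delta$, which contradicts the guarantee. Thus
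$$\alpha^2\omega(\nu^2+\sigma_T^2)\le\Phi\le\varepsilon. \tag{21}$$

**Step 4: instability from stale residuals.** We show that
$$\alpha\le1/25\quad\Longrightarrow\quad\ell<8/\delta. \tag{22}$$
Suppose instead that $\alpha\le1/25$ and $\ell\ge8/\delta$. By continuity in (18), some $\lambda\le L$ has $\Gamma=7\chi/\delta$. Then $7\max\{\alpha,1/\delta\}\le\Gamma\le1$ and $a'\ge0.955$.

Identify $\mathbb R^2$ with $\mathbb C$. Take $f_k=\frac\lambda2|w|^2$, $w_0\ne0$, no noise, and $\mathcal C(u)=cu$, where
$$t=\sqrt{\Gamma/2},\qquad c=\frac{t^2-it\alpha'}{\Gamma+it(a'+\Gamma)},\qquad\text{so}\qquad 1-c=\frac{(\Gamma+it)(1+it)}{\Gamma+it(a'+\Gamma)}.$$
This compressor is $\delta$-contractive, because
$$1-|1-c|^2=\frac{(2a'-\frac12)\Gamma-(1-a'^2)}{2\Gamma+(a'+\Gamma)^2}\ge\frac{1.41\Gamma-2.25\alpha}6\ge\frac\Gamma6\ge\frac1\delta.$$

By (18), each round multiplies the vector $(\lambda'\mathbb Ew_r,\ \mathbb E\bar z_r)^\top$ by $I+pA$, where
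$$A=\begin{pmatrix}-\Gamma c&-\Gamma ca'\\1-c&a'(1-c)-1\end{pmatrix}.$$
The characteristic polynomial of $A$ is $x^2+(\alpha'+c(a'+\Gamma))x+\Gamma c$, which vanishes at $x=it$. Since $1-c\ne0$, a corresponding left eigenvector has nonzero first entry. It therefore does not annihilate the initial vector $(\lambda'w_0,0)^\top$. As $|1+ipt|>1$, the vector grows exponentially.

Bounded $G_R$, however, would give $|\mathbb Ew_r|=O(\sqrt r)$. The inequality
$$|\mathbb E\bar z_{r+1}|\le(1-p+pq)|\mathbb E\bar z_r|+p\lambda'|\mathbb Ew_r|$$
would then give $|\mathbb E\bar z_r|=O(\sqrt r)$. This contradiction proves (22).

**Step 5: oscillating residuals.** We show that
$$\alpha\le1/25\quad\Longrightarrow\quad\ell^2W\lesssim\varepsilon. \tag{23}$$
If $\alpha\ge1/\delta$, then $\psi\le3\alpha\delta$ and $\Phi\ge W/(3\delta^2)$. In that case (23) follows from (21) and (22). So assume $\alpha<1/\delta$ and $W>0$. Then $\chi\le2$ and $\psi\le3$.

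*The instance.* Use the blocks, noise and rule (15) of A.4 with $H=\nu$. Add a scalar fourth block with $\hat z^{[4]}=0$, and take
$$f_k=\tfrac L4\big(|w^{[1]}|^2+|w^{[4]}|^2\big)+\nu\langle\theta_k,w^{[2]}\rangle.$$
Start with only $w_0^{[4]}$ nonzero and with gap $\Delta$. Formula (18) applies in blocks 1 and 4 with $\lambda=L/2$. By (22), $\Gamma\le\chi\ell/2<8/\delta$, so $0<\gamma\lambda'<1$.

The values $u^{[4]}=\lambda'(1-\gamma\lambda')^rw_0^{[4]}$ are distinct, so a fixed map can read the round number from its input. Choose $\varphi=2\arcsin(p/2)$, so that $E=e^{i\varphi}-1$ has modulus $p$. Let $S_r\in\{\pm1\}$ be a sign of $\cos(\varphi r)$, and put $B^2=W/125$. In (15) set
$$\upsilon=S_r\min\Big\{B,\ q\sqrt{|u^{[1]}|^2+D(u)}\Big\}.$$
For inputs that encode no round, set $\upsilon=0$.

*The residuals reach magnitude $B$.* We work in block 1 and drop its superscript. Always $|z|\le B$. By (8) and (18),
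$$x_{r+1}=x_r-\gamma\lambda'w_r+\frac{\gamma\alpha'}m\sum_{k\in\mathcal M_r}z_r^{(k)},\qquad \lambda'w_r=\lambda'x_r+\Gamma\bar z_r. \tag{24}$$
Induction gives $|\lambda'x_r|\le(\Gamma+\alpha')B$. Hence $|u-z|\le2(\Gamma+\alpha')B\le19B/\delta$, which implies
$$q^2u^2\ge z^2-39B^2/\delta.$$
By (16), $q^2D$ converges along each client's participations to a limit of at least $W/(3\delta)>40B^2/\delta$. Eventually every participation therefore gives $\hat z^2\ge\min\{B^2,\ z^2+B^2/\delta\}$. Almost surely, all clients have $\hat z_r=S_rB$ from some round on.

*The model oscillates.* Put $P_r=\mathbb E\bar z_r$ and $Y_r=\mathbb Ew_r$. Both sequences are bounded. Bounded convergence and (24) give
$$P_{r+1}-P_r+pP_r=pBS_r+o(1),$$
$$Y_{r+1}-Y_r+p\Gamma Y_r=\frac\gamma p\big(P_{r+1}-P_r+p\alpha'P_r\big).$$
For a bounded sequence, write $\widehat P=\frac1R\sum_{r<R}P_re^{-i\varphi r}$. As $R\to\infty$,
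$$(E+p)\widehat P=pB\widehat S+o(1),\qquad (E+p\Gamma)\widehat Y=\frac\gamma p(E+p\alpha')\widehat P+o(1).$$
We have $\operatorname{Re}\widehat S\ge\frac1R\sum_{r<R}\cos^2(\varphi r)\to\frac12$. Since $|E|=p$, $\Gamma\le1$ and $\alpha'\le\frac12$, it follows that
$$\liminf_R|\widehat P|\ge\frac B4,\qquad \liminf_R|\widehat Y|\ge\frac{\gamma B}{16p}.$$
Jensen's inequality gives $G_R\ge\frac{L^2}4|\widehat Y|^2$. Thus $\varepsilon\ge\ell^2B^2/1024$, which proves (23).

**Combining the steps.** Suppose $\alpha\le1/25$. Since $p\ell\le L\gamma$, the bounds (20), (22) and (23) give
$$p\ell\lesssim\min\{\varepsilon/V,\ p/\delta,\ p\sqrt{\varepsilon/W}\}.$$
Then (19) gives $R_0\gtrsim Q(\varepsilon)$. This covers Fed-EF. It also covers every valid tuning when $\varepsilon\le\varepsilon_\star/1000$, because (21) and $\omega\ge0.9\delta$ then force $\alpha\le1/30$.

If $\alpha>1/25$, then $\chi\ge\alpha\delta>\delta/25$, and (19) and (20) give $R_0\gtrsim\delta L\Delta/\varepsilon$. Since $Q\ge\delta L\Delta/\varepsilon$, this last lower bound holds for every $\alpha$. ∎

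### A.6 Constants and feasibility of the earlier bound

Theorem 4.1 of Redie et al. (2026) assumes $\rho_{\max}<1$ and $\Theta\le1/2$, in their notation. The residual coefficient in their proof is at least $\eta\alpha^2/h$. Their definitions therefore give
$$\rho_{\max}\ge2q^2a^2,\qquad \Theta\ge\frac{128\,\alpha^2q^2\beta^2}{1-\rho_{\max}}.$$
So their hypotheses imply $q^2(2a^2+256\alpha^2\beta^2)\le1$. The bracket is at least $256/129$, which gives $\delta\le256/127<2.02$. For $\alpha\ge0.84$ it exceeds $180$, which gives $\delta<1.006$. Also, $\Lambda\le\alpha^2q^2\beta^2\delta^2\le\delta^2/256<1/60$.

Now take $m=K$, $\beta=1$, $\sigma=0$, $\nu>0$, $\alpha=0.85$, $\delta=1.001$ and $\eta=1$. Their hypotheses hold for all small $\eta_0$, and their displayed floor is $O(\eta_0^2)$. For each such $\eta_0$, our Theorem 4.2(a) gives an instance with $G_R=\kappa\nu^2$ for all $R$. The displayed bound therefore cannot hold as printed.

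The factor $\eta_0^2L^2T^2$ responsible for this appears only in the last step of their proof. Their preceding variable-stepsize bound has a non-vanishing floor and is consistent with our example.
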